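# Successive Standardization of Large Incomplete Arrays: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron's algorithm standardizes the rows and the columns of an array in turn. Olshen and Rajaratnam suggested that it should converge almost everywhere when entries are missing, provided every row and column keeps three of them. We show that this is false even if every row and column keeps half of its entries, and that one half is a threshold. Suppose every row and column keeps a fraction at least $1/2+\varepsilon$, and both dimensions exceed a constant depending on $\varepsilon$. Then, wherever the gaps lie, doubly standardized arrays exist and every two-cycle of the algorithm is unstable. For almost every initial array, the algorithm converges to a doubly standardized array if and only if the standard deviations by which it divides stay bounded away from zero. This condition holds as soon as one step after the first changes the entries by at most $1/2$ in root mean square. We do not prove that it holds almost everywhere when entries are missing.

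*Key words:* incomplete arrays, successive standardization, alternating projections, stresses.

*AMS subject classifications:* 62H05, 90C26, 52C25.

## 1. Introduction

This paper takes up the question with which Olshen and Rajaratnam close their study [1, 2] of *Efron's algorithm*. The algorithm gives each row of an array mean 0 and standard deviation 1, does the same for each column, and repeats. Its aim is a *doubly standardized* array, in which genes and subjects, say, are comparable at once. Real arrays have gaps. Section 6 of [2] proposes that convergence should hold almost everywhere if missingness is independent of the values and each row and column retains at least three entries.

Our message is that no fixed number of entries suffices, and that the situation changes when the observed proportion passes one half. With half of every row and column observed, there may be no doubly standardized array at all (Proposition 2.1). With a proportion at least $1/2+\varepsilon$, and dimensions large in terms of $\varepsilon$, we prove two things for every placement of the gaps.

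* Every local minimum of the distance between row-standardized and column-standardized arrays is zero, and every other critical point has a direction of negative curvature (Theorem 4.1).
* Almost every run whose divisors stay away from zero converges to a doubly standardized array. The condition on the divisors can be verified after finitely many steps (Theorem 4.3).

We also show that on sparser patterns the algorithm can fail on an open set although doubly standardized arrays exist (Proposition 5.1).

The closest earlier work concerns complete arrays. Ten Berge and Kiers [3] treat the simpler iteration that centers rows and rescales columns. Almost everywhere convergence of Efron's algorithm is stated in [1, 2]. The argument in Section 4 of [2] deduces that a difference of squares tends to zero from the equality of their expectations, which does not suffice, so we do not use that theorem. For large arrays it follows from ours. Hastie, Mazumder, Lee and Zadeh [4] propose a related iteration that allows missing entries. The general theory of alternating projections [5] gives convergence near a transversal intersection, but says nothing about distant starting points.

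We borrow the use of the Łojasiewicz inequality from [6], and the passage from instability to almost sure avoidance from [7]. Our stresses are modelled on those of bipartite frameworks [8].

## 2. Preliminaries

Let $\Omega$ be the set of observed *cells* of an $I\times J$ array, and put $N=\min(I,J)$. Arrays are elements of $\mathbb R^\Omega$, with the Frobenius inner product and norm. A *line* is a row or a column. Line $v$ has $d_v\ge3$ cells, and a cell *joins* its row to its column. Call $\Omega$ *$\varepsilon$-dense*, where $0<\varepsilon\le 1/2$, if
$$d_i\ge(\tfrac12+\varepsilon)J\ \text{ for every row } i,\qquad d_j\ge(\tfrac12+\varepsilon)I\ \text{ for every column } j .$$

Means and variances of line $v$ use its observed entries and the divisor $d_v$. Let $\mathcal R$ and $\mathcal C$ be the sets of arrays whose rows, respectively columns, have mean 0 and variance 1. Both are products of spheres. Row and column standardization are the nearest-point maps $P_R$ and $P_C$ onto them. The algorithm is
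$$X^{(1)}=P_RX,\qquad X^{(2)}=P_CX^{(1)},\qquad X^{(3)}=P_RX^{(2)},\ \dots$$
From now on, its *divisors* are the standard deviations by which it divides. If $X^{(m)}$ converges, its limit lies in $\mathcal R\cap\mathcal C$.

The following example explains the restriction $\varepsilon>0$.

**Proposition 2.1.** *Let $I=J=2d$ with $d\ge3$, and let $\Omega$ consist of two complete $d\times d$ diagonal blocks and the cell $(1,2d)$. Then $\mathcal R\cap\mathcal C$ is empty, so the algorithm converges from no initial array.*

*Proof.* Let $x$ be the extra entry of a doubly standardized array. Sum the entries of the first $d$ rows and subtract those of the first $d$ columns. This gives $x=0$. The same computation with squares gives $x^2=1$. ∎

The proof is unchanged if variances are computed with $d_v-1$.

## 3. Background and Motivation

The algorithm is an ascent method for
$$f(A,B)=\langle A,B\rangle=|\Omega|-\tfrac12\|A-B\|^2\qquad\text{on }\mathcal R\times\mathcal C .$$
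If $A'=P_RB$ and $r_i$ is the standard deviation of row $i$ of $B$, then
$$f(A',B)-f(A,B)=\tfrac12\sum_i r_i\|a_i'-a_i\|^2. \tag{3.1}$$
The same holds for columns. Hence $\|X^{(m+1)}-X^{(m)}\|$ is nonincreasing for $m\ge1$.

**Lemma 3.1.** *Let $\Omega$ be $\varepsilon$-dense. Consider pairs $(A,B)\in\mathcal R\times\mathcal C$ such that $a_{ij}=\mu_j+s_jb_{ij}$ for some $\mu_j,s_j$, and $\|A-B\|^2\le|\Omega|/4$. The row standard deviations of $B$ are bounded away from zero over all such pairs. The transposed statement also holds.*

*Proof.* These pairs form a compact set, so it suffices to exclude a constant row. If $b_{ij}=\nu$ throughout row $i$, then $a_{ij}-\nu=\mu_j+(s_j-1)\nu$. Square, sum over the row, and apply Cauchy–Schwarz to obtain
$$d_i\le\sum_j\{\mu_j^2+(s_j-1)^2\}.$$
Therefore $\|A-B\|^2=\sum_jd_j\{\mu_j^2+(s_j-1)^2\}>IJ/4$, a contradiction. ∎

The critical points of $f$ are the pairs satisfying
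$$b_{ij}=\nu_i+r_ia_{ij},\qquad a_{ij}=\mu_j+s_jb_{ij}\qquad\text{on }\Omega. \tag{3.2}$$

**Lemma 3.2.** *If the divisors are bounded away from zero, the odd and even iterates converge to a pair satisfying (3.2) with all $r_i,s_j>0$.*

*Proof.* Let $f_m=\langle X^{(m)},X^{(m+1)}\rangle$, which increases to some $f^*$, and let $\Delta_m=\|X^{(m+1)}-X^{(m-1)}\|$. By (3.1), $f_m-f_{m-1}\ge c\Delta_m^2$. The gradient of $f$ at the pair formed by $X^{(m-1)}$ and $X^{(m)}$ has norm at most $C\Delta_m$.

For an analytic function on a compact analytic manifold, the Łojasiewicz inequality gives $\theta\in(0,1)$ such that $|f-f^*|^\theta\le C\|\nabla f\|$ wherever $f$ is near $f^*$. Thus, for large $m$,
$$(f^*-f_{m-1})^{1-\theta}-(f^*-f_m)^{1-\theta}\ge c'\Delta_m .$$
So $\sum\Delta_m<\infty$, and (3.2) follows by continuity. ∎

What can go wrong is that $A\ne B$, in which case the limit is a *two-cycle*. The tangent space $T_A$ of $\mathcal R$ consists of arrays whose $i$th row is orthogonal to $1$ and to $a_i$, for every $i$. Likewise $T_B$ is defined by the columns of $B$. At a critical pair the Hessian of $f$ is
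$$Q(U,V)=\sum_\Omega\left(2u_{ij}v_{ij}-r_iu_{ij}^2-s_jv_{ij}^2\right),\qquad U\in T_A,\ V\in T_B .$$
Call the pair *stable* if $Q\le0$, and *unstable* otherwise. Stability forces $r_i,s_j\ge0$. Call an element of $T_A\cap T_B$ a *stress*, and call a cell *expanding* if $r_is_j<1$.

**Lemma 3.3.** *At a stable pair, a stress supported on cells with $r_is_j\le1$ vanishes on every expanding cell.*

*Proof.* Given the stress $U$, take $v_{ij}=t_ju_{ij}$. Then $V\in T_B$ and
$$Q(U,V)=\sum u_{ij}^2(2t_j-r_i-s_jt_j^2).$$
Choose $t_j=1/s_j$, or $t_j$ large if $s_j=0$. The coefficients are nonnegative on the support of $U$ and positive on expanding cells. ∎

## 4. Stability and Convergence

We first show that stable pairs have $A=B$. Fix $\varepsilon$, and suppose that there are stable pairs with $A\neq B$ on $\varepsilon$-dense patterns with $N\to\infty$. The symbols $o$ and $O$ refer to this sequence. Implied constants may depend on $\varepsilon$ and on a small constant $\delta=\delta(\varepsilon)$. No relation between $I$ and $J$ is assumed.

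### Step 1. Few cells are expanding

A set of expanding cells that involves $n$ lines has at most $2n$ members. Otherwise the $2n$ equations defining a stress would have a nonzero solution supported on it, contrary to Lemma 3.3. In particular, at most $2(I+J)$ cells are expanding. On every other cell $r_i+s_j\ge2$. Since $\sum_\Omega r_i=\sum_\Omega s_j=f(A,B)$,
$$\|A-B\|^2\le4(I+J)=o(|\Omega|).$$
By Lemma 3.1, all $r_i,s_j$ are positive. Hence $U$ is a stress exactly when $\sum u_e=\sum u_ea_e=0$ along every line.

Call line $v$ *heavy* if more than $\delta d_v$ of its cells are expanding. If there are $p$ heavy rows, then $p\delta J/2\le2(p+J)$. The same count applies to columns, so there are $O(1)$ heavy lines.

Attach to each line an increasing affine function,
$$g_i(a)=\nu_i+r_ia,\qquad g_j(a)=(a-\mu_j)/s_j .$$
Then $b_{ij}=g_i(a_{ij})=g_j(a_{ij})$, and a cell is expanding exactly when $g_i'<g_j'$. Give affine functions the norm $|h|^2=h(0)^2+(h')^2$. On each cell,
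$$|g_i-g_j|=|g_i'-g_j'|\,(1+a_{ij}^2)^{1/2}. \tag{4.1}$$
Also
$$\sum_id_i|g_i-\mathrm{id}|^2=\sum_jd_j|g_j^{-1}-\mathrm{id}|^2=\|A-B\|^2=o(|\Omega|). \tag{4.2}$$

Let $\sigma$ be the least radius of a closed ball containing $g_v$ for all but at most $\delta I$ rows and $\delta J$ columns. Let $g$ be the center of such a ball, and put $h_v=g_v-g$. By (4.2), $\sigma=o(1)$ and $g=\mathrm{id}+o(1)$. Call $v$ *near* if $|h_v|\le\sigma$, *far* if $|h_v|>\sigma/\delta$, and *remote* if $|h_v|>\sigma/\delta^2$.

### Step 2. Few lines are remote

In this step $C$ denotes absolute constants. Let $v$ be far. If cell $e$ joins $v$ to a line $w$ with $|h_w|\le\delta|h_v|$, then
$$|h_v(a_e)|=|h_w(a_e)|\le\delta|h_v|(1+a_e^2)^{1/2}. \tag{4.3}$$
This applies to the cells joining $v$ to near lines, which are all but a fraction $2\delta$ of its cells. On them $b_e=a_e+o(1)(1+|a_e|)$. By Chebyshev's inequality, applied to $A$ for a row and to $B$ for a column, one of them has $|a_e|\le3$.

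For small $\delta$, (4.3) now gives $|h_v'|\ge|h_v|/4>\sigma$. Write $h_v(a)=h_v'(a-c_v)$. Then $|c_v|\le4$, and $|a_e-c_v|\le C\delta$ whenever (4.3) holds. The cells of $v$ that do not meet near lines contribute at most $\sqrt{2\delta}$ in absolute value to its standardized mean, which is zero. Hence $|c_v|\le C\sqrt\delta$.

Call a far row with $h_v'<0$, or a far column with $h_v'>0$, *reversed*. Call the other far lines *ordinary*. All cells joining a reversed line to near lines are expanding, so reversed lines are heavy and number $O(1)$.

On a cell joining two ordinary far lines,
$$h_i'(a_{ij}-c_i)=h_j'(a_{ij}-c_j),\qquad h_i'>0>h_j' .$$
Thus $a_{ij}$ lies between $c_i$ and $c_j$. It follows that an ordinary remote line $v$ has $|a_e|\le C\sqrt\delta$ on all its cells, except those joining it to reversed lines. If $v$ is a column, the same bound holds for $b_e=g_v(a_e)$, because $g_v(c_v)=g(c_v)$ and $0<g_v'<g'$.

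Consequently an ordinary remote row has $\sum a_e^2\ge d_v/2$ over its cells in reversed columns. An ordinary remote column has $\sum b_e^2\ge d_v/2$ over its cells in reversed rows.

A reversed row has $0<g_i'<g'$ and $g_i(c_i)=g(c_i)$, so $|g_i|=O(1)$ and $\sum_jb_{ij}^2=O(J)$. Similarly, a reversed column has $|g_j^{-1}|=O(1)$ and $\sum_ia_{ij}^2=O(I)$. Therefore
$$\sum_{v\text{ remote}}d_v=O(I+J)=o(|\Omega|). \tag{4.4}$$
In particular, only $o(I)$ rows and $o(J)$ columns are remote.

### Step 3. The radius $\sigma$ is zero

Let $W$ be the set of lines that are not remote, and $\Omega_W$ the set of cells joining two of them. Uniformly for $v\in W$ we have $g_v=\mathrm{id}+o(1)$. So the entries of $A$ in line $v$ have mean $o(1)$ and mean square $1+o(1)$.

Call a cell of $\Omega_W$ *good* if $a_e^2\le4/\varepsilon$. Each row of $W$ has at least $(1+\varepsilon)J/2$ good cells, and each column at least $(1+\varepsilon)I/2$. Let $G_v$ be the sum of $|g_i-g_j|$ over the good cells of $v$, and $G$ the sum over all good cells. Choose a row $w\in W$ with $G_w\le2G/I$, and put
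$$k_v=g_v-g_w,\qquad L=\sum_{v\in W}d_v|k_v| .$$
Every row $i\in W$ shares at least $\varepsilon J$ columns with $w$ through good cells, so $\varepsilon J|k_i|\le G_i+G_w$. Every column $j\in W$ satisfies $(I/2)|k_j|\le G_j+\sum_{i\in W}|k_i|$. Summing and using (4.1),
$$L\le\frac{10}{\varepsilon}G\le\frac{10}{\varepsilon}\Big(1+\frac4\varepsilon\Big)^{1/2}\sum_{\Omega_W}|g_i'-g_j'| . \tag{4.5}$$

We now bound the last sum. For $v\in W$,
$$\sum_{e\text{ in }v}\{a_ek_v(a_e)-k_v'\}=o(1)\,d_v|k_v| .$$
Add these identities over rows and subtract them over columns. On $\Omega_W$ the terms $a_ek_v(a_e)$ cancel. A cell joining $W$ to a remote line contributes $O(\sigma)(1+a_e^2)$. On such a cell $1+a_e^2=O(1+b_e^2)$, so by (4.4) these contributions total $o(\sigma|\Omega|)$. Thus
$$\sum_{\Omega_W}(g_i'-g_j')=o(L)+o(\sigma|\Omega|).$$
The negative terms come from expanding cells, and each is at most $|k_i|+|k_j|$ in absolute value. Separating the heavy lines, their total is at most $\delta L+O(\sigma(I+J))$. Hence
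$$\sum_{\Omega_W}|g_i'-g_j'|\le(2\delta+o(1))L+o(\sigma|\Omega|).$$
For $\delta$ small in terms of $\varepsilon$, (4.5) gives $L=o(\sigma|\Omega|)$.

If $\sigma>0$, the ball of radius $\sigma/2$ about $g_w$ misses more than $\delta I$ rows or more than $\delta J$ columns. Nearly all of these lie in $W$, so $L\ge(\delta-o(1))\sigma IJ/4$. This is impossible, and therefore $\sigma=0$ for large $N$.

### Step 4. There is one exceptional row and one exceptional column

Call the lines with $g_v=g$ *core* lines, the cells joining two of them *core* cells, and the other lines *exceptional*. Exceptional lines are now remote, so Step 2 gives the following facts.

* There are $o(I)$ exceptional rows and $o(J)$ exceptional columns.
* An exceptional line is constant on the cells joining it to the core, and there $|a_e|,|b_e|\le1/5$.
* Every exceptional line is reversed or is joined to a reversed line.

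By the first two facts, each core line has two different entries among its core cells. Otherwise its variance would be less than 1.

If there were no exceptional line, we would have $r_is_j=1$ throughout, whence $f(A,B)\ge|\Omega|$ and $A=B$. So there is a reversed line. Let $F$ be the set of cells joining reversed lines to the core.

A *flex* assigns an affine function $\phi_v$ to each core line so that $\phi_i(a_{ij})=\phi_j(a_{ij})$ on all core cells. Let $\mathcal K$ be the space of flexes. Define $\pi:\mathcal K\to\mathbb R^F$ by $\pi(\phi)_e=\phi_v(a_e)$, where $v$ is the core line of $e$.

Core cells have $r_is_j=1$, and the cells of $F$ are expanding. By Lemma 3.3, every stress supported on their union vanishes on $F$. Take orthogonal complements within this union. Every vector supported on $F$ then has the form $\phi_i(a_{ij})-\phi_j(a_{ij})$, with affine functions attached to the core and reversed lines. The functions on the core form a flex, and those on the reversed lines involve $O(1)$ parameters. Thus
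$$\operatorname{rank}\pi\ge|F|-O(1). \tag{4.6}$$

Each core row is joined to more than half of the core columns. A greedy choice therefore gives $O(\log I)$ core columns such that every core row is joined to one of them. If a flex vanishes on these columns, each $\phi_i$ has a prescribed zero. The $\phi_i$ determine the $\phi_j$, since each core column has two different core entries. Hence $\dim\mathcal K\le I+O(\log I)$. Exchanging rows and columns, we obtain
$$|F|\le N+O(\log N).$$
Each reversed line supplies at least $(\frac12+\varepsilon-o(1))N$ cells of $F$, so there is exactly one.

Transposing and exchanging $A$ with $B$ inverts each $g_v$ and preserves the facts obtained in this step. We may therefore assume that the reversed line is a row $i_0$. Put $D=|F|$.

There is no other exceptional row, since there is no reversed column. Each exceptional column $j$ is therefore constant outside row $i_0$, and so $b_{i_0j}^2=d_j-1$. At least one such column exists, because row $i_0$ is not constant.

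All but a fraction $o(1)$ of row $i_0$ of $A$ has one value $c$, so $c=o(1)$. Since $0<r_{i_0}<g'$ and $g_{i_0}(c)=g(c)$, we have $\nu_{i_0}=o(1)$. Hence
$$\sum_{j\text{ exceptional}}(d_j-1)\le d_{i_0}(r_{i_0}^2+\nu_{i_0}^2)\le(1+o(1))D\le(1+o(1))N .$$
So there is exactly one exceptional column $j_0$. Put $D'=d_{j_0}-1$. We have shown that
$$(\tfrac12+\varepsilon-o(1))\max(I,J)\le D\le(1+o(1))N. \tag{4.7}$$
In particular $I,J,D,D'$ all have order $N$.

After changing the signs of $A$ and $B$ if necessary, row $i_0$ of $A$ has $\sqrt D$ in column $j_0$ and $-1/\sqrt D$ elsewhere. Since $g_{i_0}$ is increasing, column $j_0$ of $B$ has $\sqrt{D'}$ in row $i_0$ and $-1/\sqrt{D'}$ elsewhere. The arrays $g(A)$ and $B$ agree except at $(i_0,j_0)$, where their difference is
$$\kappa=g(\sqrt D)-\sqrt{D'}=(g'-r_{i_0})(\sqrt D+1/\sqrt D)>0 .$$

Write $g(a)=\nu+ra$ and $\eta=r^2-1$. Comparing the sums and the sums of squares of the two arrays gives
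$$|\Omega|\nu=\kappa,\qquad|\Omega|(\eta+\nu^2)=g(\sqrt D)^2-D'=2\kappa\sqrt{D'}+\kappa^2 .$$
Hence $\eta\ge2\nu\sqrt{D'}>0$. Also $g(\sqrt D)^2-D'\le(\frac12-\varepsilon+o(1))I$. In summary,
$$0<\eta J\le1-2\varepsilon+o(1),\qquad\nu=O(\eta N^{-1/2}),\qquad\kappa=O(\eta N^{3/2}). \tag{4.8}$$

### Step 5. The remaining configuration is impossible

Choose $O(\log N)$ core lines such that every core line is joined to one of them. Let $\mathcal K_0$ consist of the flexes vanishing on the chosen lines. These flexes have the form $\phi_v(a)=t_v(a-\gamma_v)$ with fixed numbers $\gamma_v$. Call $v$ *active* if $t_v\ne0$ for some member of $\mathcal K_0$.

A *link* is a core cell $e$ in an active line $v$ with $a_e\ne\gamma_v$. If $w$ is its other line, the equation
$$t_v(a_e-\gamma_v)=t_w(a_e-\gamma_w)$$
shows that $w$ is active, that $a_e\ne\gamma_w$, and that $t_v,t_w$ are in a fixed ratio. Every active line has a link. The links thus divide the active lines into connected components, each containing a row and a column. On each component a flex in $\mathcal K_0$ is determined by one number.

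By (4.6), $\pi$ has rank at least $D-O(\log N)$ on $\mathcal K_0$. By (4.7), more than $\max(I,J)/2$ components therefore contain a column joined to $i_0$. We claim that one of them consists of a single row and a single column.

A standardized vector of length $d$, with entries $x$, $y$ and $d-2$ further equal entries, satisfies
$$x^2=d-1-\beta_d\Big(y+\frac{x}{d-1}\Big)^2,\qquad\beta_d=\frac{(d-1)^2}{d(d-2)} . \tag{4.9}$$
An active line $v$ with only one link is constant on its other core cells. It has at most one further cell, whose entry is $O(N^{-1/2})$ by (4.8). So the link entry, in either $A$ or $B$, has square $(1+o(1))d_v$.

Suppose $I\le J$. One of our components has a single column. Each row of that component has a single link, which contributes more than $J/2$ to the column's sum of squares. That sum is at most $I$, so there is only one row. If $I\ge J$, exchange rows and columns in this argument. The claim follows.

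Let $i$ and $j$ be the row and column of this component, and put
$$x=a_{ij},\qquad\tilde x=g(x),\qquad y=g^{-1}(-1/\sqrt{D'}),\qquad\tilde y=g(-1/\sqrt D).$$
Whether or not $(i,j_0)$ is observed, (4.9) gives
$$0\le d_i-1-x^2\le\beta_{d_i}\Big(y+\frac{x}{d_i-1}\Big)^2,\qquad d_j-1-\tilde x^2=\beta_{d_j}\Big(\tilde y+\frac{\tilde x}{d_j-1}\Big)^2 . \tag{4.10}$$
Both right sides are $O(1/N)$, so $\tilde x^2-x^2=d_j-d_i+O(1/N)$. On the other hand, (4.8) gives
$$\tilde x^2-x^2=\eta x^2+2r\nu x+\nu^2=\eta\,(x^2+O(1)), \tag{4.11}$$
which lies between $0$ and $1-2\varepsilon+o(1)$. Since $d_j-d_i$ is an integer, $d_i=d_j$. Subtracting the relations in (4.10) now yields
$$\tilde x^2-x^2\le O(N^{-1/2})\big(|y-\tilde y|+|x-\tilde x|/N\big).$$

By (4.8), $|x-\tilde x|=O(\eta N^{1/2})$ and $|\sqrt D-\sqrt{D'}|=O(\eta N^{3/2})$. The latter gives $|y-\tilde y|=O(\eta N^{1/2})$. Thus $\tilde x^2-x^2=O(\eta)$. This contradicts (4.11), because $\eta>0$ and $x^2$ has order $N$.

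Local maxima of $f$ are stable, and a maximum exists by compactness. We have proved the following.

**Theorem 4.1.** *For each $\varepsilon$ there is $N_1(\varepsilon)$ such that, on every $\varepsilon$-dense pattern with $\min(I,J)\ge N_1(\varepsilon)$, every critical pair with $A\ne B$ is unstable. In particular, doubly standardized arrays exist, and $\|A-B\|$ has no nonzero local minimum on $\mathcal R\times\mathcal C$.*

### From instability to convergence

We must still rule out that the algorithm maps a set of positive measure into a null set. By transposing, assume $I\le J$, and allow the algorithm to begin with either rows or columns. Let $\Psi=P_CP_R$, acting on $\mathcal C$.

We use a theorem of Böttcher, Heinig and Taraz [9]. For all $\gamma>0$ and $\Delta$ there is $\beta>0$ with the following property for large $n$. A bipartite graph with $n$ vertices on each side and minimum degree at least $(\frac12+\gamma)n$ contains every bipartite graph with $n$ vertices on each side, maximum degree at most $\Delta$ and bandwidth at most $\beta n$. The bandwidth condition means that the vertices can be numbered so that neighbors differ by at most $\beta n$. The averaging over signs below is in the spirit of [10].

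**Lemma 4.2.** *If $\Omega$ is $\varepsilon$-dense and $N$ is large in terms of $\varepsilon$, then $D\Psi(Z)$ is invertible at some doubly standardized $Z$.*

*Proof.* At such a $Z$, the derivative projects orthogonally onto the tangent space of $\mathcal R$ and then back onto that of $\mathcal C$. Its kernel consists of the arrays $\alpha_i+\alpha_i'z_{ij}$ tangent to $\mathcal C$. It therefore suffices that
$$M=\begin{pmatrix}(1)&(z_{ij})\\ (z_{ij})&(z_{ij}^2)\end{pmatrix}$$
have rank $2I$, where each block is $I\times J$ and is zero outside $\Omega$.

Choose $I$ columns at random. By Hoeffding's inequality, some choice gives an $(\varepsilon/2)$-dense square pattern.

We construct a set $\Gamma\subset\{1,\dots,I-1\}^2$ from consecutive diagonal blocks of sizes $k\in\{9,11\}$. Within a block, indexed by $0,\dots,k-1$, take the points $(t,u)$ with $u\equiv2t$ or $2t+4\pmod k$. Then $\Gamma$ has two points in each row and column. No two of its points touch, even diagonally. Indeed, points in successive rows of a block have column differences $\pm2$ or $6$ modulo $k$, and no block contains its last diagonal point.

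The squares $\{t,t+1\}\times\{u,u+1\}$, for $(t,u)\in\Gamma$, are therefore disjoint. Their union $H$ is a connected bipartite graph of bounded degree and bandwidth. By [9], after relabelling lines and possibly transposing $\Gamma$, the square pattern contains $H$.

By Theorem 4.1, $\Omega\setminus H$ carries a doubly standardized array. Extend it by placing $\zeta_{tu}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ on each square, where $\zeta_{tu}=\pm1$. Every extension is doubly standardized, and the $z_{ij}^2$ do not depend on the signs.

Restrict $M$ to the chosen columns. In each block, replace rows and then columns by their partial sums. The determinant is unchanged, and $\zeta_{tu}$ now appears only at position $(t,u)$ of the two off-diagonal blocks. The $(I,I)$ entries of the four blocks are $n_0,0,0,n_0$, where $n_0$ counts the cells in the chosen columns.

The determinant has degree at most two in each $\zeta_{tu}$. Its coefficient of $\prod_\Gamma\zeta_{tu}$ is $\pm n_0^2$ times the same coefficient in $(\det\zeta)^2$, where $\zeta$ is zero outside $\Gamma$. The latter coefficient is a sum over ordered splittings of $\Gamma$ into two permutations. All terms have the same sign, since the product of the two permutation signs depends only on the cycle lengths of $\Gamma$. So the coefficient is nonzero. It is also the average over all signs of the determinant times $\prod_\Gamma\zeta_{tu}$. Hence some choice of signs gives a nonzero determinant. ∎

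Let $\mathcal C_0$ consist of the arrays in $\mathcal C$ with no constant row. Constancy of row $i$ has codimension at least $d_i-1\ge2$, so $\mathcal C_0$ is connected and has full measure. For $B\in\mathcal C_0$ and $A=P_RB$, consider the linear map
$$T_B\times\mathbb R^{2J}\to\mathbb R^\Omega,\qquad(V,\alpha,\alpha')\mapsto DP_R(B)V+(\alpha_j+\alpha_j'a_{ij}).$$
It depends analytically on $B$. It is invertible exactly when $\Psi$ is defined at $B$ and has invertible derivative there. By Lemma 4.2, this holds outside a null set. Thus preimages of null sets under $\Psi$ are null.

The first step is a submersion from almost all of $\mathbb R^\Omega$ onto $\mathcal R$ or $\mathcal C$. The map $P_C:\mathcal R\to\mathcal C$ is a submersion at $Z$, and hence almost everywhere by the same connectedness argument. So all iterates are defined for almost every $X$, and almost every orbit avoids any given null subset of $\mathcal C$.

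Now let $(A,B)$ be a two-cycle. Let $\Pi_A,\Pi_B$ be the tangent projections, and let $R,S$ multiply rows by $r_i$ and columns by $s_j$. Then
$$D\Psi(B)=S^{-1}\Pi_BR^{-1}\Pi_A$$
is self-adjoint and nonnegative on $T_B$ for the inner product $\langle V,SV'\rangle$. Moreover
$$\max_UQ(U,V)=\langle V,S(D\Psi(B)V-V)\rangle .$$
By Theorem 4.1, $D\Psi(B)$ has an eigenvalue greater than 1.

In a chart at $B$, split a vector as $\xi^++\xi^-$, according as the eigenvalues exceed 1 or not. In a small ball, $\Psi$ differs from its linear part by a map with arbitrarily small Lipschitz constant. If the difference of two distinct points satisfies $|\xi^+|\ge|\xi^-|$, this inequality persists and $|\xi^+|$ grows geometrically while both orbits remain in the ball. The points whose orbits never leave the ball therefore lie on a Lipschitz graph of positive codimension, which is null.

Countably many such balls cover the points $B$ of all two-cycles. Hence almost no orbit converges to a two-cycle.

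**Theorem 4.3.** *For each $\varepsilon$ there is $N_2(\varepsilon)$ such that the following holds on every $\varepsilon$-dense pattern with $\min(I,J)\ge N_2(\varepsilon)$. For Lebesgue almost every $X$, all iterates are defined and these statements are equivalent:*

1. *$X^{(m)}$ converges to a doubly standardized array.*
2. *$\|X^{(m+1)}-X^{(m)}\|^2\le|\Omega|/4$ for some $m\ge1$.*
3. *The divisors are bounded away from zero.*

*Proof.* Clearly 1 implies 2. Since step lengths do not increase, Lemma 3.1 shows that 2 implies 3. By Lemma 3.2, statement 3 implies either statement 1 or convergence to a two-cycle. The latter occurs only on a null set. ∎

## 5. Illustrations of Convergence and Failure

**Complete arrays.** Here statement 3 holds whenever the iterates are defined. Suppose $a_{ij}=\mu_j+s_jb_{ij}$ with $f(A,B)>0$, and row $i$ of $B$ has constant value $\nu$. Summing that row of $A$, and using $\sum\mu_j=0<\sum s_j$, gives $\nu=0$. Then $J=\sum\mu_j^2=J-\sum s_j^2$, which is impossible. Since $f$ is positive at the first pair of iterates and does not decrease, compactness and the transposed argument bound the divisors below. Thus large complete arrays converge almost everywhere, as stated in [1, 2].

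**Gaussian entries.** Let $\Omega$ be as in Theorem 4.3, and let $X$ have independent standard normal entries. The rows of $X^{(1)}$ are independent, and each entry has mean 0, variance 1 and fourth moment at most 3. If column $j$ has mean $\mu_j$, standard deviation $s_j$ and mean square $q_j$, then
$$\mu_j^2+(s_j-1)^2\le3\mu_j^2+2(q_j-1)^2 .$$
The right side has expectation at most $7/d_j$, so $E\|X^{(2)}-X^{(1)}\|^2\le7J$. By Markov's inequality, statement 2 already holds at $m=1$ with probability at least $1-56/I$.

**The threshold.** In Proposition 2.1, fill both blocks with doubly standardized circulants and put 0 in the extra cell. This array is at distance less than $1/2$ from each of $\mathcal R$ and $\mathcal C$. So statement 2 holds on an open set, while statement 1 holds nowhere. Also, a maximizer of $f$ is a stable pair with $A\ne B$. Both theorems therefore fail at $\varepsilon=0$ for arbitrarily large arrays.

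Assuming that a doubly standardized array exists does not rescue the proposal of [2].

**Proposition 5.1.** *For every $d$ there is a pattern, with at least $d$ cells in each line, on which doubly standardized arrays exist but the algorithm fails to converge for a nonempty open set of initial arrays.*

*Proof.* We may take $d\ge4$ even. Let $n$ be even and large in terms of $d$. Take four complete diagonal blocks: $G_1,G_2$ of size $d\times d$ and $H_1,H_2$ of size $n\times n$. Add cells joining the first row of $G_k$ to the first columns of $H_1$ and $H_2$, and call their entries $x_k$ and $y_k$.

Fill the blocks with checkerboards of $\pm1$. The choice $x_1=y_2=1$, $x_2=y_1=-1$ is doubly standardized. Comparing the rows and columns of $H_1$ shows that every doubly standardized array has $x_1+x_2=0$.

Now take $x_1=x_2=1$ and $y_1=y_2=-1$. This array lies in $\mathcal R$ and within $O(n^{-1/2})$ of $\mathcal C$. For all sufficiently close initial arrays, every step has length $O(n^{-1/2})$. Every iterate is then defined and lies that close to both $\mathcal R$ and $\mathcal C$. Comparing the rows and columns of $G_k$ gives
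$$x_k+y_k=O_d(n^{-1/2}),\qquad x_k^2+y_k^2=2+O_d(n^{-1/2}).$$
So $x_k$ is always close to $\pm1$, and the steps are too short for it to change sign. Hence $x_1+x_2$ stays close to 2, and the iterates cannot converge. ∎

## 6. Topics for future study

The main question left open is whether, on large $\varepsilon$-dense patterns with missing entries, the runs whose divisors are not bounded away from zero form a null set. Theorem 4.3 shows how to recognize the other runs, but does not answer this. We have also made no attempt to estimate $N_2(\varepsilon)$, which inherits the very large constants of [9], and we prove no rate of convergence. Finally, the examples at and below one half have very small cuts. It would be useful to know whether a condition on the cuts of $\Omega$ can replace density.
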